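# Similar Document Detection for Random Documents: How Light Can a Representation Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Systems for *similar document detection* compress every document separately and then compare the compressed representations. Sperling et al. observed that a representation as light as the vector of letter counts performs well in electronic discovery. We determine how light such a representation can be when documents are random strings of length $L$ over $\sigma$ letters. The task is to accept every pair within $\gamma L$ edits and to reject a pair of independent documents, each with probability at least $2/3$.

For uniformly distributed letters and $\gamma\le 10^{-3}$, the optimal number of bits is $L^{\Theta(\gamma/\log\sigma)}$, up to constant factors. The lower bound holds for every randomized representation and every source of independent, identically distributed letters. Thus, for a fixed alphabet and edit rate, polynomially many bits are necessary even on random documents.

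We also locate the point at which light representations fail. For uniform letters, three bits computed from the letter counts tolerate a small constant rate of edits made without looking at the text, together with $\sqrt L/200$ arbitrary edits. With $L^{1/2+\varepsilon}$ arbitrary edits, no representation of polylogarithmic size suffices. The main tool is a Markov chain on strings whose spectral gap, relative to its speed in edit distance, has the optimal order $\log_\sigma L$.

## 1. INTRODUCTION

We begin with the role of lightweight representations in detecting similar documents. We then state what such representations can and cannot achieve.

### 1.1 Lightweight Representations

Sperling, Jin, Rayvych, Li and Yi [16] replace the usual $n$-gram representation of a document by 62 counts, one for each Latin letter and digit. They search these vectors through random projections. In a corpus of 13 million documents, about 99% of the matches found at their tighter threshold had edit similarity of at least 95%. They propose enlarging the representation to improve its accuracy.

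That experiment shows that the documents found are similar. A reviewer also needs the converse: a document that differs from the query in a small fraction of its letters should be found, whatever the edits were. Could a better lightweight representation guarantee this? If not, which edits can a lightweight representation survive?

We study these questions in a setting that favors the representation. Documents consist of independent random letters, so they have no adversarial structure. The representation may be tailored to the source and may take unlimited time to compute. It need not estimate edit distance. It only has to tell a near duplicate from an unrelated document.

### 1.2 The Cost of Detection

Let documents have length $L$ over $\sigma$ letters, and let $\gamma$ be the fraction of letters that may be edited. We prove the following.

- *Arbitrary edits* (Theorem 1). Every representation needs $L^{\Omega(\gamma/\log\sigma)}$ bits, up to a constant factor. For uniform letters and $\gamma\le10^{-3}$, sampling hashed $n$-grams achieves $L^{O(\gamma/\log\sigma)}$ bits. In this range a constant number of bits suffices exactly when $\gamma=O(1/\log_\sigma L)$.
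- *Letter counts* (Theorem 5). Suppose that a small constant fraction of the text is edited without looking at it, using random new letters, and that $t$ further edits are arbitrary. For uniform letters, the letter counts give a three-bit detector when $t\le\sqrt L/200$. For fixed $\sigma$, $\gamma$ and $\varepsilon>0$, every detector for $t=L^{1/2+\varepsilon}$ needs $L^{\Omega(1/\log\log L)}$ bits. So no representation of polylogarithmic size improves on the exponent $1/2$ attained by letter counts.
- *Expansion* (Theorem 2). There is a reversible Markov chain on random strings of length $m$ that makes $O(m\log\sigma)$ edits per unit time and has spectral gap $\Omega(\log m)$.

The polynomial cost arises because *both* documents are compressed. For uniform letters and $\gamma\le10^{-3}$, if one document is available in full, then $O(\log L+\log\sigma)$ bits about the other are enough (Appendix D). Lower bounds on two-party communication therefore cannot yield Theorem 1.

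Section 2 reviews earlier work. Section 3 treats arbitrary edits, Section 4 treats letter counts, and Section 5 lists open questions. Proofs are in the appendices. The results are asymptotic, the constants are not optimized, and we report no experiments.

## 2. RELATED WORK

Our results draw on three lines of research.

**Sketching edit distance** Shingling with min-wise hashing is due to Broder [4], and $n$-gram profiles to Ukkonen [17]. Bar-Yossef et al. [3] gave constant-size sketches for large gaps in edit distance. Koucký and Saks [10] gave sketches of size $kL^{o(1)}$ that recover distances up to $k$ exactly. The upper bound in Theorem 1 is the easier half. It combines min-wise hashing with the hash function of McCauley [13], which builds on [5].

**Lower bounds for edit distance** Khot and Naor [9] combined noise with shifts to prove that edit distance does not embed well into $\ell_1$. Krauthgamer and Rabani [11] improved their distortion bound to $\Omega(\log L)$. Andoni and Krauthgamer [2] introduced shifts at many scales, an idea we also use. They obtained $\Omega(\log L/\log\log L)$ for squared Euclidean distances and for constant-size sketches. Andoni, Jayram and Pătraşcu [1] proved that constant approximation needs nearly logarithmic communication. The worst-case $\ell_1$ distortion was recently shown to be $\exp(\Theta(\sqrt{\log L\log\log L}))$ [14, 15].

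None of these results gives a superlogarithmic bound on the size of a sketch for our problem, and we know of no earlier such bound for random documents. Our argument needs a spectral gap, which is an inequality for squared Euclidean distances and is stronger than the corresponding inequality for $\ell_1$.

**Simultaneous messages** Gavinsky [7] used a random cyclic shift to prevent two simultaneous messages from describing the same coordinates. We use a shift for the same purpose. Our analysis uses the density-restoring partition of Göös, Pitassi and Watson [8], Marton's transportation inequality [12], and the tensorization of maximal correlation [18].

## 3. THE SIZE OF A REPRESENTATION UNDER ARBITRARY EDITS

We define the problem and state the main theorem, and then describe the steps of its proof.

Let $\Sigma$ be an alphabet of size $\sigma\ge2$, and let $\pi$ be a distribution on $\Sigma$ with full support. A *random document* is drawn from $\pi^L$. We write $\mathrm{ed}(x,y)$ for the least number of insertions, deletions and substitutions that turn $x$ into $y$.

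An *$s$-bit scheme* consists of maps $F_1,F_2:\Sigma^L\to\{0,1\}^s$ and a rule that accepts or rejects given $(F_1(x),F_2(y))$. All three may depend on shared random coins, which are independent of the documents. The scheme is a *$\gamma$-detector* if:

- *Recall*: every pair $x,y\in\Sigma^L$ with $\mathrm{ed}(x,y)\le\gamma L$ is accepted with probability at least $2/3$.
- *Precision*: two independent random documents are accepted with probability at most $1/3$.

Throughout, $c$, $C$, $C_0$ and $L_0$ denote positive absolute constants.

**THEOREM 1.** *(a) For every $\pi$ and every $0<\gamma\le1$, every $\gamma$-detector has*
$$s\ge c\,L^{c\gamma/\ln\sigma}.$$
*(b) If $\pi$ is uniform, $0<\gamma\le10^{-3}$ and $L\ge L_0$, then there is a $\gamma$-detector with*
$$s\le C\,L^{C\gamma/\ln\sigma}.$$

Appendices C and D contain the proof.

**Remark.** Part (a) uses recall only on one distribution of pairs, in which each document on its own has law $\pi^L$. It applies to any vector representation, with $s$ equal to the dimension times the number of bits per coordinate.

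The first step is to find a way of editing a random string that makes every feature of the string decay quickly. Consider a continuous-time Markov chain on $\Sigma^m$ with jump rates $q(x,y)$, reversible with respect to $\pi^m$. Its *generator* and its *speed* are
$$(Hf)(x)=\sum_y q(x,y)\big(f(x)-f(y)\big),\qquad \mathrm{speed}(H)=\frac1m\sum_{x,y}\pi^m(x)\,q(x,y)\,\mathrm{ed}(x,y).$$
Its *gap* is the least eigenvalue of $H$ on functions of mean zero.

**THEOREM 2.** *For every $\pi$ and every $m\ge2$, there is such a chain with*
$$\mathrm{speed}(H)\le\ln\sigma+C_0,\qquad \mathrm{gap}(H)\ge\frac{\ln m}{40}.$$

Appendix A contains the proof. The chain is built recursively from two moves. The first inserts and deletes runs of heavy-tailed length without looking at the text. It leaves only a small space of slowly decaying features, such as the letter counts. The second move looks at the text and erases exactly those features with few substitutions.

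**Remark.** If a map $\Psi$ into Euclidean space satisfies $\|\Psi(x)-\Psi(y)\|^2\le\mathrm{ed}(x,y)$, then independent random strings satisfy
$$\mathrm E\|\Psi(x)-\Psi(y)\|^2\le m\cdot\frac{\mathrm{speed}(H)}{\mathrm{gap}(H)}=O\!\left(\frac{m}{\log_\sigma m}\right).$$
This is optimal for uniform $\pi$ and $\sigma\le m$. Take $k=\lceil3\log_\sigma m\rceil$, and represent a string by the indicator vector of its pairs ($k$-gram, occurrence number). The squared distance is at most $2k\,\mathrm{ed}(x,y)$, as in [17], and it is $\Omega(m)$ on average for independent strings.

The *maximal correlation* of a pair $(U,W)$ is the supremum of $\mathrm E f(U)g(W)$ over $f,g$ of mean zero and variance one. Running the chain for time $\tau$ gives a pair of maximal correlation $\lambda=e^{-\tau\,\mathrm{gap}(H)}$. By itself, this rules out only about $\log(1/\lambda)$ bits. Algorithm 1 adds a random shift, which raises the bound to order $\lambda^{-1/2}$.

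---
**Algorithm 1** Generating a Hard Near Duplicate

**Input:**
- $J\ge1$: the number of shifts, with $B=\lceil100/\gamma\rceil J\le L$
- a coupling of $\pi^m$ with itself, where $m=\lfloor L/B\rfloor$

1. Divide $X$ and $Y$ into $B$ blocks of length $m$, followed by fewer than $B$ leftover letters.
2. Draw $j$ uniformly from $\{0,\dots,J-1\}$.
3. For $i=1,\dots,B-j$, draw block $i$ of $X$ and block $i+j$ of $Y$ from the coupling, independently for each $i$.
4. Draw all remaining letters independently from $\pi$.

**Output** $(X,Y)$.

---

**THEOREM 3.** *Suppose that the coupling in Algorithm 1 has maximal correlation at most $\lambda$, and that $J\le1/(100\lambda)$. If an $s$-bit scheme accepts $(X,Y)$ with probability at least $7/30$ more than it accepts two independent random documents, then*
$$s+6\ge\sqrt J/3.$$

Appendix B contains the proof. The same hard pairs also limit hash tables.

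**COROLLARY 4.** *Let $0<\gamma\le 1$. Suppose that a random hash function, with any range, makes every pair within $\gamma L$ edits collide with probability at least $p_1$, and makes independent random documents collide with probability at most $p_2$. Then $p_1\le2p_2+CL^{-c\gamma/\ln\sigma}$.*

The matching upper bound of Theorem 1(b) is attained by Algorithm 2.

---
**Algorithm 2** Representation by Hashed Windows

**Input:** $x\in\Sigma^L$. Set $k=\lceil30\log_\sigma L\rceil+20$, $p=9^{-8\gamma k}/2$ and $R=\lceil8/p\rceil$.

Repeat $R$ times, using independent shared coins:

1. For each step $i\in[k]$ and each letter, draw an action uniformly from {*wait*, *skip*, *copy*}.
2. Give every length-$k$ window of $x$ a key of length $k$. Put a pointer on its first letter. At step $i$, take the action for $i$ and the current letter. *Wait* writes $\bot$. *Skip* writes $\bot$ and advances. *Copy* writes the letter and advances.
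3. Call a key *valid* if it contains at least $k/6$ letters. Let $S(x)$ be the set of pairs (key, $n$) such that the key is valid and occurs at least $n\ge1$ times.
4. Store a random $\lceil\log_2 10R\rceil$-bit fingerprint of the first element of $S(x)$ in a shared random order. If $S(x)$ is empty, store "none".

**Accept** two documents if they store the same fingerprint in some repetition.

---

## 4. THE POWER OF LETTER COUNTS

Theorem 1 does not contradict the practical success of letter counts, because the hard edits depend on the text. We now measure how much dependence is needed.

A *$(\gamma,t)$-copy* of a random document $x$ is made in two stages.

- *Blind edits*: independently of $x$, choose an order-preserving matching of at least $(1-\gamma)L$ positions of $x$ to positions of a new string $y'\in\Sigma^L$. Copy the matched letters, and draw the other letters of $y'$ independently from $\pi$.
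- *Targeted edits*: knowing $x$ and $y'$, choose any $y\in\Sigma^L$ with $\mathrm{ed}(y',y)\le t$.

Both choices may be random, but neither sees the coins of the scheme. A *$(\gamma,t)$-detector* accepts $(x,y)$ with probability at least $2/3$ for every such procedure, and has the same precision as before.

**THEOREM 5.** *(a) If $\pi$ is uniform, $\gamma\le10^{-4}$, $t\le\sqrt L/200$ and $L\ge L_0$, then there is a three-bit $(\gamma,t)$-detector that depends only on one $\pm1$ projection of the letter counts.*

*(b) For every $\pi$, $L\ge3$, $0<\gamma\le1$ and $\sqrt L\le t\le L$, every $(\gamma,t)$-detector has*
$$s\ge c\left(\frac{t}{\sqrt L}\right)^{c\gamma/\ln(\sigma\ln L)}.$$

Appendix E contains the proof.

**Remark.** The detector in (a) is a single one-dimensional range test of the kind used in [16]. Its width is of order $\sqrt L$, whereas [16] uses a width proportional to the norm of the query. By (b), for a fixed alphabet and a fixed $\gamma$, enlarging the representation to any polylogarithmic size cannot raise the tolerance for targeted edits beyond $L^{1/2+o(1)}$.

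## 5. CONCLUSION

For uniformly random documents and small edit rates, detecting all near duplicates takes $L^{\Theta(\gamma/\log\sigma)}$ bits per document. Light representations exist when nearly all edits are blind, and letter counts attain the best possible exponent for the number of targeted edits. Three questions remain open: the constant in the exponent of Theorem 1, the tightness of Theorem 5(b), and the extension to sources with dependent letters.

## APPENDIX

### A: Proof of Theorem 2

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of a generator $H$ on functions of mean zero, and put
$$Z_H(\tau)=\sum_i e^{-\tau\lambda_i}.$$
We write $H^{\oplus B}$ for $B$ independent copies of $H$ acting on consecutive blocks. It has the same gap as $H$ and no larger speed. Speeds add when generators are added.

**Drift.** Consider strings of $B$ blocks, each of length $n$. A *fresh* block is an independent sample from $\pi^n$. For $i,\ell\in[B]$, define two operations:

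- $\mathrm{Ins}_{i,\ell}$ inserts $\ell$ fresh blocks before block $i$, and keeps the first $B$ blocks.
- $\mathrm{Del}_{i,\ell}$ appends $\ell$ fresh blocks, removes blocks $i,\dots,i+\ell-1$, and keeps the remaining $B$ blocks.

These operations are time reversals of each other. Indeed, in both of the stationary pairs $(w,w')=(w,\mathrm{Ins}\,w)$ and $(w,w')=(\mathrm{Del}\,w',w')$, the blocks before $i$ agree, $w_h=w'_{h+\ell}$ for $i\le h\le B-\ell$, and all other blocks are independent. So performing every $\mathrm{Ins}_{i,\ell}$ and every $\mathrm{Del}_{i,\ell}$ at rate $\theta/\ell^2$ defines a reversible generator $D_\theta$.

**LEMMA 6.** *Let $H$ be a generator on $\Sigma^n$, let $0<\theta\le1$, and let $G=H^{\oplus B}+D_\theta$. Then $\mathrm{speed}(G)\le\mathrm{speed}(H)+4\theta(1+\ln B)$, and for $\tau\ge1$,*
$$Z_G(\tau)\le\sum_{d\ge1}\big(K\,Z_H(\tau)\big)^d,\qquad K=2+\frac{11\ln B}{\theta}.$$

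PROOF. An operation of length $\ell$ costs at most $2\ell n$ edits. Hence $\mathrm{speed}(D_\theta)\le4\theta\sum_{\ell\le B}1/\ell$, which gives the first claim.

*Decomposition.* Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be an orthonormal eigenbasis of $H$. The functions
$$\prod_{k=1}^d\varphi_{\alpha_k}(w_{s_k}),\qquad d\ge1,\quad 1\le s_1<\dots<s_d\le B,\quad \alpha_k\ge1,$$
form an orthonormal basis of the functions of mean zero. Describe the positions by their spacings $g_k=s_k-s_{k-1}$, where $s_0=0$. The spacings range over
$$\Gamma_d=\Big\{g\in[B]^d:\sum_k g_k\le B\Big\}.$$

The Markov operator of $\mathrm{Del}_{i,\ell}$ leaves $\alpha$ unchanged and increases by $\ell$ every position that is at least $i$. If a position then exceeds $B$, the result is zero, because that factor reads a fresh block. So for fixed $\alpha$, the operator acts on $\mathbb R^{\Gamma_d}$ as the matrix $M$ of a partial injection $p$ that does not depend on $\alpha$. Its adjoint $\mathrm{Ins}_{i,\ell}$ acts as $M^\top$.

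Thus $D_\theta$ acts on this subspace as a matrix $D^{(d)}$ independent of $\alpha$, while $H^{\oplus B}$ acts as the scalar $\sum_k\lambda_{\alpha_k}$. Therefore
$$Z_G(\tau)=\sum_{d=1}^B Z_H(\tau)^d\,\mathrm{tr}\,e^{-\tau D^{(d)}}.\tag{1}$$

*Separating the spacings.* For a partial injection $p$,
$$\langle u,(2I-M-M^\top)u\rangle\ge\sum_{g\in\Gamma_d}\big(u(g)-u(pg)\big)^2,$$
where $u(pg)=0$ if $pg$ is undefined. For each of the $g_k$ values $i\in(s_{k-1},s_k]$, we have $pg=g+\ell e_k$, and this is undefined exactly when it leaves $\Gamma_d$. Extending $u$ by zero, we obtain
$$\langle u,D^{(d)}u\rangle\ge\sum_{g\in\Gamma_d}\sum_{k=1}^d\sum_{\ell=1}^{B}\frac{\theta g_k}{\ell^2}\big(u(g)-u(g+\ell e_k)\big)^2\ge\langle u,A^{\oplus d}u\rangle .$$
Here $A$ is the Laplacian on $[B]$ in which $g<g'$ are joined with weight $\theta g/(g'-g)^2$, and $A^{\oplus d}$ is the Laplacian of the product graph on $[B]^d$. The last inequality holds because an edge whose lower endpoint is outside $\Gamma_d$ has both endpoints outside. By the min–max principle,
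$$\mathrm{tr}\,e^{-\tau D^{(d)}}\le(\mathrm{tr}\,e^{-\tau A})^d\le(\mathrm{tr}\,e^{-A})^d .$$

*One spacing.* Fix an integer $E\ge1$. Cut $[B]$ into consecutive intervals, giving the interval that starts at $g$ the length $\max(1,\lfloor\theta g/E\rfloor)$ and truncating the last one. The starting points grow by a factor of at least $1+\theta/(2E)$. So there are at most $1+4E\ln B/\theta$ intervals.

Inside an interval of length $h\ge2$ starting at $g$, every pair has weight at least $\theta g/h^2\ge E/h$. If $u$ sums to zero on the interval, then the sum of $(u(g')-u(g''))^2$ over its unordered pairs equals $h$ times the sum of $u^2$ on it. Hence $\langle u,Au\rangle\ge E\|u\|^2$ whenever $u$ sums to zero on every interval.

It follows that $A$ has at most $1+4E\ln B/\theta$ eigenvalues below $E$, and so
$$\mathrm{tr}\,e^{-A}\le\sum_{E\ge1}e^{1-E}\Big(1+\frac{4E\ln B}{\theta}\Big)\le K.$$
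Substituting into (1) proves the lemma. □

**Erasure.** We use Marton's inequality [12]. If $\mu$ is a product measure on $\Sigma^m$, then every distribution $\nu$ on $\Sigma^m$ has a coupling with $\mu$ whose expected Hamming distance is at most $\sqrt{m\,D_{\mathrm{KL}}(\nu\|\mu)/2}$. Logarithms are natural.

**LEMMA 7.** *Let $V$ be a space of mean-zero functions on $(\Sigma^m,\pi^m)$ with $\dim V\le r$, where $r\ge1$, and let $0<\delta\le1$. Put $h=r\big(\ln3+2\ln(1+\sqrt r/\delta)\big)$. There is a coupling $(W,W')$ of $\pi^m$ with itself, of expected Hamming distance at most $\sqrt{mh/2}$, such that the operator $Qf=\mathrm E[f(W)\mid W']$ satisfies*
$$\|Qv\|\le\delta\|v\|\quad\text{for all }v\in V.$$

PROOF. Let $(v_i)$ be an orthonormal basis of $V$. Let $N_i(w)$ be $v_i(w)\sqrt r/\delta$, rounded toward zero, and let $N=(N_i)$.

Since $\sum_{n\in\mathbb Z}(1+|n|)^{-2}<3$, the inequalities of Gibbs and Jensen bound the entropy of $N_i$ by
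$$\ln3+2\ln(1+\mathrm E|N_i|)\le\ln3+2\ln(1+\sqrt r/\delta).$$
So $N$ has entropy at most $h$.

For each value $z$ of $N$, apply Marton's inequality to $\pi^m$ conditioned on $N=z$. Its divergence from $\pi^m$ is $\ln(1/\Pr[N=z])$. Mixing these couplings gives $(W,W')$, with expected Hamming distance at most $\sqrt{mh/2}$ by concavity. Given any value of $N(W)$, the string $W'$ has law $\pi^m$. So $W'$ is independent of $N(W)$.

A unit vector $v\in V$ can be written as $\psi(N)+\eta$, with $|\eta|\le\delta$ pointwise by Cauchy–Schwarz. By independence, $Q\psi(N)$ is the constant $\mathrm E\psi(N)=-\mathrm E\eta$. Therefore $\|Qv\|=\|Q(\eta-\mathrm E\eta)\|\le\delta$. □

The operator $Q^*Q$ is the reversible Markov kernel that moves from $W$ to $W'$ and then resamples $W$ given $W'$. Its expected Hamming cost is at most $\sqrt{2mh}$. Let $\Pi_V$ be the orthogonal projection onto $V$. Since $\|Qf\|\le\delta\|\Pi_Vf\|+\|f-\Pi_Vf\|$, squaring gives
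$$I-Q^*Q\succeq\Pi_V-2\delta I.\tag{2}$$

**The recursion.** Fix a large absolute constant $a_0$. For every integer $a\ge0$ we construct a generator $H_a$ on strings of length $2^a$ such that
$$\mathrm{gap}(H_a)\ge a/20,\qquad Z_{H_a}(\tau_a)\le1.\tag{3}$$
Here $\tau_a=1$ for $a\le a_0$. For $a>a_0$ we put $a'=\lceil a/2\rceil$ and $\tau_a=\tau_{a'}+a^{-1/2}$. Since $a'\le2a/3$, the increments are dominated by a geometric series, and $1\le\tau_a\le2$.

For $a\le a_0$, resample each letter at rate $\rho=\ln\sigma+a_0+1$. The speed is at most $\rho$, the gap is $\rho$, and
$$Z_{H_a}(1)=\big(1+(\sigma-1)e^{-\rho}\big)^{2^a}-1\le e^{1/e}-1\le1.$$

For $a>a_0$, apply Lemma 6 to $H_{a'}$ with $B=2^{a-a'}$ and $\theta=a^{-2}$, and call the result $G$. Then $K\le6a^3$, and the speed grows by at most $4/a$. By (3) for $a'$,
$$Z_{H_{a'}}(\tau_a)\le e^{-a^{-1/2}a'/20}\,Z_{H_{a'}}(\tau_{a'})\le e^{-\sqrt a/40}.$$
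For large $a_0$ this gives $KZ_{H_{a'}}(\tau_a)\le1/10$, and so $Z_G(\tau_a)\le1/9\le e^{-2}$.

Put $\kappa=a/20+1$. Let $V$ be spanned by the mean-zero eigenfunctions of $G$ with eigenvalue below $\kappa$. Then
$$\dim V\le e^{2\kappa}Z_G(\tau_a)\le e^{a/10}.$$
Apply Lemma 7 with $r=e^{a/10}$ and $\delta=1/(2\kappa)$, and define
$$H_a=G+\kappa(I-Q^*Q).$$

By (2), $H_a\succeq G+\kappa\Pi_V-I$. On functions of mean zero, the right side is diagonal in an eigenbasis of $G$. It replaces each eigenvalue $\lambda$ of $G$ by a number that is at least $\max(\lambda,\kappa)-1$. Hence $\mathrm{gap}(H_a)\ge a/20$ and $Z_{H_a}(\tau_a)\le e^2Z_G(\tau_a)\le1$, which is (3).

In this application $h=O(ae^{a/10})$. The erasure therefore adds at most $\kappa\sqrt{2h/2^a}\le1/a$ to the speed, for large $a_0$. Summing the increments $5/a$ along the recursion gives $\mathrm{speed}(H_a)\le\rho+1$.

Finally, for general $m\ge2$, take $a=\lceil\frac12\log_2m\rceil$. Run independent copies of $H_a$ on $\lfloor m/2^a\rfloor$ blocks, and resample each of the fewer than $2\sqrt m$ remaining letters at rate $\ln m$. The gap is at least $(\ln m)/40$ and the speed is at most $\rho+3$. □

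### B: Proof of Theorem 3

By averaging, we may fix the coins of the scheme.

For $r\in\mathbb Z_J$, let $X_r$ consist of the blocks of $X$ whose index is congruent to $r$ modulo $J$. Put the leftover letters into $X_0$, and define $Y_r$ in the same way. The laws of $X$ and of $Y$ are product measures that do not depend on $j$.

Given $j$, the pairs $(X_r,Y_{r+j})$ are independent. Each consists of independent copies of the coupling together with unpaired letters. The maximal correlation of a tuple of independent pairs is the largest of their maximal correlations [18]. So each $(X_r,Y_{r+j})$ has maximal correlation at most $\lambda$.

*Step 1: pieces.* Put $w=s+6$. We partition all but $2^{-6}$ of the probability mass of $X$ into *pieces* $P$, each with a set $I_P\subseteq\mathbb Z_J$, such that:

1. $F_1$ and $X_{I_P}$ are constant on $P$, and $|I_P|\le w$.
2. For every $S$ disjoint from $I_P$, the law of $X_S$ given $X\in P$ has density at most $2^{|S|}$ with respect to the law of $X_S$.

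Consider one fiber of $F_1$, and let $T$ be its part not yet assigned. While $\Pr[T]\ge2^{-w}$, choose $(I,z)$ with $|I|$ as large as possible subject to
$$\Pr[X_I=z\mid T]\ge2^{|I|}\Pr[X_I=z].$$
The empty set always qualifies. Remove the piece $P=T\cap\{X_I=z\}$, and set $I_P=I$.

We have $2^{|I|}\le1/\Pr[T]\le2^w$, which gives property 1. A violation of property 2 would give a larger choice of $I$. The total unassigned mass is at most $2^s2^{-w}=2^{-6}$. Partition the values of $Y$ in the same way, using $F_2$.

Let $X',Y'$ be independent random documents, and let $P,P'$ be the pieces containing them. Call the outcome *good for $j$* if both pieces exist and $(I_P+j)\cap I_{P'}=\emptyset$. The two sets intersect for at most $w^2$ values of $j$. So on average over $j$,
$$\Pr[\text{not good}]\le\frac1{32}+\frac{w^2}J.\tag{4}$$

*Step 2: the likelihood ratio.* Fix $j$, and renumber the coordinates of $Y$ and $Y'$ so that $X_r$ is paired with $Y_r$. With respect to the law of $(X',Y')$, the pair $(X,Y)$ has density
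$$\prod_r\big(1+k_r(x_r,y_r)\big),$$
where $k_r$ is the kernel of an operator of norm at most $\lambda$. Thus $k_S=\prod_{r\in S}k_r$ is the kernel of an operator of norm at most $\lambda^{|S|}$. For two pieces,
$$\Lambda(P,P'):=\frac{\Pr[X\in P,\ Y\in P'\mid j]}{\Pr[X'\in P]\Pr[Y'\in P']}=1+\sum_{S\ne\emptyset}\mathrm E\big[k_S(X',Y')\mid P,P'\big].$$

For a good outcome, each $S$ splits into $S_1=S\cap I_P$, $S_2=S\cap I_{P'}$ and the remainder $S_0$. Fix one such triple of sets. Let $f_P$ be the density of $X'_{S_0\cup S_2}$ given $P$, and let $g_{P'}$ be the density of $Y'_{S_0\cup S_1}$ given $P'$. Define
$$\xi(x_0)=\mathrm E_{x_2}\big[f_P(x_0,x_2)\,k_{S_2}(x_2,Y'_{S_2})\big],\qquad \zeta(y_0)=\mathrm E_{y_1}\big[g_{P'}(y_0,y_1)\,k_{S_1}(X'_{S_1},y_1)\big],$$
where $x_2$ and $y_1$ have their unconditioned laws. Set $\xi=0$ if $P$ does not exist or $I_P$ meets $S_0\cup S_2$. Set $\zeta=0$ in the symmetric case.

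When the outcome is good and splits $S$ into this triple, $X'_{S_1}$ and $Y'_{S_2}$ are determined by the pieces. The term for $S$ is then
$$\mathrm E_{x_0,y_0}\big[\xi(x_0)\,k_{S_0}(x_0,y_0)\,\zeta(y_0)\big],$$
which has absolute value at most $\lambda^{|S_0|}\|\xi\|\|\zeta\|$.

Now average over $X'$ and $Y'$, without conditioning on the outcome being good. The function $\xi$ depends only on $P$ and $Y'_{S_2}$. These are independent, and $Y'_{S_2}$ has its unconditioned law. Whenever $\xi$ has not been set to zero, property 2 gives $\|f_P\|^2\le\max f_P\le2^{|S|}$. Therefore
$$\mathrm E\|\xi\|^2\le\lambda^{2|S_2|}2^{|S|},\qquad\text{and likewise}\qquad\mathrm E\|\zeta\|^2\le\lambda^{2|S_1|}2^{|S|}.$$

By Cauchy–Schwarz, this triple contributes at most $(2\lambda)^{|S|}$ in expectation. Each $S$ has $3^{|S|}$ triples, so
$$\mathrm E\big[\mathbf 1_{\text{good}}\,|\Lambda-1|\big]\le(1+6\lambda)^J-1\le e^{0.06}-1.\tag{5}$$

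*Step 3: conclusion.* The decision of the scheme is constant on each product of two pieces. Hence, given $j$,
$$\Pr[\text{reject }(X',Y')]-\Pr[\text{reject }(X,Y)\mid j]\le\Pr[\text{not good}]+\mathrm E\big[\mathbf 1_{\text{good}}\,|\Lambda-1|\big].$$
Averaging over $j$ and using (4) and (5), we get
$$\frac7{30}\le\frac1{32}+\frac{w^2}J+e^{0.06}-1.$$
This implies $w^2/J\ge1/9$. □

### C: Proofs of Theorem 1(a) and Corollary 4

We may assume $C_0\ge1$. Put
$$\tau=\frac{\gamma}{20(\ln\sigma+C_0)},\qquad u=L^{\tau/80},\qquad J=\lfloor u/100\rfloor.$$
Let $u_0$ be a large absolute constant. Every detector has $s\ge1$, so both claims are trivial if $u\le u_0$.

Suppose that $u>u_0$. Then $L$ is large, $\gamma\ge1/\ln L$ and $u\le L^{1/1600}$. In Algorithm 1 we therefore have $B\le L^{1/3}\le\gamma L/50$ and $m\ge\sqrt L$.

As the coupling, take the states at times $0$ and $\tau$ of the stationary chain from Theorem 2. Its maximal correlation is at most $m^{-\tau/40}\le1/u$. By the triangle inequality along the jumps, its expected edit distance is at most $\gamma m/20$.

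To turn $X$ into $Y$, edit the paired blocks, delete and insert $j$ blocks, and substitute the leftover letters. This gives
$$\mathrm E\,\mathrm{ed}(X,Y)\le\frac{\gamma L}{20}+2Jm+B\le\frac{\gamma L}{20}+\frac{\gamma L}{50}+\frac{\gamma L}{50}<\frac{\gamma L}{10}.$$
By Markov's inequality, $\mathrm{ed}(X,Y)\le\gamma L$ with probability at least $9/10$.

A $\gamma$-detector thus accepts $(X,Y)$ with probability at least $3/5$, and $3/5-1/3>7/30$. Theorem 3 gives $s+6\ge\sqrt J/3$. Hence $s\ge c\sqrt u$, which proves Theorem 1(a).

For Corollary 4, note that $(X,Y)$ has maximal correlation at most $1/u$ given each $j$. Its marginals do not depend on $j$, so the same bound holds without conditioning. A fixed hash function with bucket probabilities $\mu_b$ therefore makes $X$ and $Y$ collide with probability at most $\sum_b(\mu_b^2+\mu_b/u)$. Averaging over the hash function gives $\frac9{10}p_1\le p_2+1/u$. □

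### D: Proof of Theorem 1(b)

We analyze Algorithm 2. A key takes $k$ steps to compute, so the pointer never reads beyond its window.

*Close windows.* Two windows at edit distance $e$ receive the same key with probability at least $9^{-e}$. To see this, follow the edit distance between their unread suffixes.

- If the current letters agree, both windows take the same action, and the distance is unchanged.
- If they differ, one of the action pairs (skip, skip), (skip, wait), (wait, skip) lowers the distance by one. That pair occurs with probability $1/9$, and both windows then write $\bot$.

The claim follows by induction on the number of remaining steps.

Each step is a copy with probability $1/3$, independently. By Hoeffding's inequality, a key is invalid with probability at most $e^{-k/18}$. This is at most $p$, since $\gamma\le10^{-3}$ and $k\ge21$. Thus windows at distance at most $8\gamma k$ receive the same valid key with probability at least $p$.

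*Independent windows.* Extend two independent uniform windows, and the table of actions, indefinitely. Call a state *new* if at least one of the two current letters has not yet been examined. Let $\beta$ be the supremum, over new states, of the probability that the outputs produce another common letter before they first disagree.

In a new state, the current letters agree with probability $1/\sigma$.

- If they agree, the first action other than wait is a copy or a skip, with equal probability. Either leads to a new state.
- If they differ, three of the eight action pairs other than (wait, wait) lead to a new state. The other five make the outputs disagree.

Hence
$$\beta\le\frac1\sigma\cdot\frac{1+\beta}2+\Big(1-\frac1\sigma\Big)\frac{3\beta}8\le\frac1{2\sigma}+\frac\beta2,$$
and so $\beta\le1/\sigma$. The two windows therefore receive the same valid key with probability at most $\sigma^{-k/6}\le L^{-5}$.

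*Recall.* Fix an alignment of $x$ and $y$ with at most $\gamma L$ edits. It matches at least $(1-\gamma)L$ positions $i$ of $x$ to distinct positions $i'$ of $y$. Discard the at most $2k$ pairs for which either window would run past the end.

Let $e_i$ be the number of edits inside the window of $x$ starting at $i$. The windows at $i$ and $i'$ are at distance at most $2e_i$. Since $\sum_ie_i\le k\gamma L$, at most $L/4$ indices have $e_i>4\gamma k$. For $L\ge L_0$, this leaves at least $L/2$ pairs of windows at distance at most $8\gamma k$, with no window used twice.

Therefore $\mathrm E|S(x)\cap S(y)|\ge pL/2$, while $|S(x)\cup S(y)|\le2L$. One repetition selects a common element with probability at least $p/4$. Some repetition does so with probability at least $1-e^{-2}$.

*Precision and size.* For independent documents, one repetition accepts with probability at most $L^2\cdot L^{-5}+1/(10R)$. We have
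$$1/p\le3L^{528\gamma/\ln\sigma}\le3L^{0.77}.$$
So the total acceptance probability is at most $1/3$ for $L\ge L_0$. The size is $O(R\log R)\le CL^{C\gamma/\ln\sigma}$ bits. □

These estimates also prove the claim in Section 1.2 about compressing only one document. Send two uniformly chosen windows of $x$, using $O(\log L+\log\sigma)$ bits. Accept if one of them is within $8\gamma k$ edits of a window of $y$. The recall is at least $3/4$. Two independent windows are this close with probability at most $L^{-5}/p$, so a union bound gives the required precision.

### E: Proof of Theorem 5

**Part (a).** Fix a map $\chi:\Sigma\to\{\pm1\}$ that is as balanced as possible. The variance of $\chi$ on a uniform letter lies in $[8/9,1]$. Put $z(x)=\sum_i\chi(x_i)$, which is a $\pm1$ projection of the letter counts.

As in [6], locate $z(x)$ in a randomly shifted grid of width $\sqrt L/10$. Store a random three-bit fingerprint of its cell, and accept if the fingerprints agree.

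Blind edits remove and add equally many independent letters, at most $\gamma L$ of each. So $z(x)-z(y')$ has mean zero and variance at most $2\gamma L$. Each targeted edit changes $z$ by at most 2. Thus $x$ and $y$ fall in different cells with probability at most
$$\frac{10}{\sqrt L}\big(\sqrt{2\gamma L}+2t\big)<\frac13.$$

For independent documents, $z(x)-z(y)$ is a sum of $L$ independent, identically distributed centered terms. Each is bounded by 2 and has variance at least $16/9$. By the Berry–Esseen theorem, the sum is at most $\sqrt L/10$ in absolute value with probability at most $0.06+O(L^{-1/2})$. For $L\ge L_0$, the acceptance probability is therefore at most $1/8+1/8$.

**Part (b).** Put
$$\rho=\ln\big(26\sigma(1+\ln L)^2\big),\qquad\tau=\frac\gamma{50(\rho+2)},\qquad\kappa=\frac12\ln\frac t{\sqrt L},\qquad J=\Big\lfloor\frac{e^{\tau\kappa}}{200}\Big\rfloor.$$
Since $\rho+2=O(\ln(\sigma\ln L))$, it suffices to prove $s\ge ce^{\tau\kappa/2}$. This is trivial unless $\tau\kappa$ exceeds a large absolute constant, which we now assume.

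Then $\kappa$ is large, $100/\gamma\le1/\tau\le\kappa$, and $\kappa\le(\ln L)/4$. So in Algorithm 1,
$$B\le(\kappa+1)e^{\kappa/100}\le e^{\kappa/2}\le L^{1/8}\le\gamma L/50.$$

*The coupling.* Apply Lemma 6 to $m$ blocks of one letter each. Let $H$ resample a letter at rate $\rho$, and let $\theta=1/(1+\ln L)$. Then $K\le13(1+\ln L)^2$ and $Z_H(1)=(\sigma-1)e^{-\rho}$. Hence $KZ_H(1)\le1/2$, and the resulting generator $G$ has $Z_G(1)\le1$.

Let $V$ be spanned by the mean-zero eigenfunctions of $G$ with eigenvalue below $\kappa$, so that $\dim V\le e^\kappa$. Apply Lemma 7 with $r=e^\kappa$ and $\delta=e^{-\kappa}$. Then $h\le3(1+\kappa)e^\kappa\le3e^{2\kappa}$.

Starting from a random block $U$, run $G$ for time $\tau$ to obtain $W$. Then draw $W'$ given $W$ as in Lemma 7. For $f$ of mean zero, $\mathrm E[f(U)\mid W']=Qe^{-\tau G}f$. Splitting $f$ along $V$ and its orthogonal complement shows that $(U,W')$ has maximal correlation at most
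$$\delta+e^{-\tau\kappa}\le2e^{-\tau\kappa}.$$
Use this coupling in Algorithm 1. Our choice of $J$ satisfies the hypothesis of Theorem 3.

*The blind edits.* The jumps of $G$ are chosen independently of the text, preserve order, and introduce only fresh letters. The same holds for the shift in Algorithm 1. An operation of length $\ell$ loses at most $\ell$ letters, so $G$ loses letters at an expected rate of at most
$$\rho m+2\theta m(1+\ln m)\le(\rho+2)m.$$
The expected number of unmatched letters of $X$ is therefore at most
$$\tau(\rho+2)L+Jm+B\le\gamma L/20.$$

*The targeted edits.* The steps from $W$ to $W'$ are substitutions. Their expected total number is at most
$$2B\sqrt m\,e^\kappa\le2\sqrt{LB}\,e^\kappa\le2\sqrt L\,e^{5\kappa/4}\le t/20.$$

By Markov's inequality, both budgets are respected with probability at least $9/10$. If the matching is too small, replace it by the identity matching. If there are more than $t$ substitutions, omit them. The result is a valid procedure for making a $(\gamma,t)$-copy, and it agrees with $(X,Y)$ with probability at least $9/10$.

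A $(\gamma,t)$-detector thus accepts $(X,Y)$ with probability at least $2/3-1/10=1/3+7/30$. Theorem 3 gives $s+6\ge\sqrt J/3$, and hence $s\ge ce^{\tau\kappa/2}$. □
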